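# Bandwidth Resolution of the Uniform Kernel Prober

Claude

*Autonomous unpublished manuscript*

## Abstract

The Uniform Kernel Prober (UKP) compares two representations through the predictions that kernel ridge regression makes from them. With a Gaussian kernel, whether this distance vanishes does not depend on the bandwidth. We determine how much of that independence survives when the distance is only small. For a ridge parameter $\lambda$ and $L=\log(e/\lambda)$, we construct two representations that are almost maximally distant at one bandwidth, and almost identical at every bandwidth outside a window of relative width $O(\log^2L/L^2)$. We then prove that no such window can be narrower than $c/L^2$, whatever the dimension and the input distribution. The worst-case bandwidth sensitivity of Gaussian kernel ridge regression is therefore $\log^{2-o(1)}(1/\lambda)$, although it is $O(\log(1/\lambda))$ in each fixed dimension. The upper bound extends to all nearly isometric linear maps and gives a dimension-free inequality for the eigenvalues of Gaussian kernel matrices. It fails by a power of $\lambda$ for the average of two Gaussian kernels.

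## 1 Introduction

Trained models are often compared through the features they compute. A measure used for this purpose should ignore changes to the features that have no bearing on prediction. Orthogonal transformations and isotropic scaling are the standard examples (Kornblith et al., 2019).

Boix-Adserà et al. (2022) compare features through the predictions of linear ridge regression. Mukherjee and Sriperumbudur (2025) extend this idea to kernel ridge regression and call the resulting pseudometric the Uniform Kernel Prober. Their Corollaries 1 and 2 tie its invariances and its zero set to the kernel. For the Gaussian kernel, the distance vanishes exactly when the two representations have the same pairwise distances, a condition in which the bandwidth plays no part. Their Appendix B.2 reports stable clusterings across bandwidths, and argues from the common invariances that the bandwidth need not be tuned.

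Trained representations never agree exactly, so one would like quantitative versions of these statements. If two representations are close at one bandwidth, over what range of bandwidths must they remain close? How nearly orthogonal must a linear map be for UKP to ignore it? Since UKP is meant for wide representations of unequal dimensions, the answers should not involve the dimension. We answer both questions up to a factor $\log^2L$, where $L=\log(e/\lambda)$.

1. Two representations can be at distance almost $1$, the largest possible value, at one bandwidth, and almost $0$ at all bandwidths outside a window of relative width $O(\log^2L/L^2)$.

2. For every input distribution and dimension, a linear map $A$ moves a representation by at most $CL^2\|\log A^\top A\|$. Hence the exponent $2$ in the example is optimal.

3. Every positive eigenvalue $\sigma$ of a normalized Gaussian kernel matrix has logarithmic derivative at most $C\log^2(e/\sigma)$ in absolute value with respect to the log-bandwidth. This exponent is optimal too.

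4. No polylogarithmic bound holds for nonlinear maps that nearly preserve distances, or for the average of two Gaussian kernels.

Section 2 fixes notation, Section 3 presents the example, and Section 4 gives the upper bound and its consequences. Earlier work is discussed in Section 4.1, and the two obstructions in Section 4.2. All proofs are in Appendix A.

## 2 Problem setup

Let $P$ be the distribution of the input $X$, and let $\phi,\psi$ be measurable representations with values in Euclidean spaces. Unless stated otherwise, the kernel is
$$K_h(u,v)=\exp\big(-|u-v|^2/(2h)\big).$$
Let $T_{\phi,h}$ be the integral operator on $L^2(P)$ with kernel $K_h(\phi(x),\phi(x'))$. For $0<\lambda\le1$, population kernel ridge regression sends a regression function $\eta$ to $S_{\phi,h}\eta$, where
$$S_{\phi,h}=T_{\phi,h}(T_{\phi,h}+\lambda I)^{-1}.$$

**Definition 1.** The UKP distance and its Hilbert–Schmidt version are
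$$d_{\lambda,h}(\phi,\psi)=\sup_{\|\eta\|_{L^2(P)}\le1}\|(S_{\phi,h}-S_{\psi,h})\eta\|_{L^2(P)},\qquad D_{\lambda,h}(\phi,\psi)=\|S_{\phi,h}-S_{\psi,h}\|_{\rm HS}.$$

The first quantity is Definition 1 of Mukherjee and Sriperumbudur (2025). The second is their trace formula, and it becomes their estimator when $P$ is an empirical distribution. Their Lemma 1 equates the two by exchanging a supremum with an expectation, but this step only gives $d_{\lambda,h}\le D_{\lambda,h}$. The Hilbert–Schmidt version is an average over tasks (Harvey et al., 2024). We treat both. Since $0\preceq S_{\phi,h}\preceq I$, we always have $d_{\lambda,h}\le1$.

Throughout, $L=\log(e/\lambda)$, and $c,C$ are positive absolute constants that may change from line to line. Unmarked norms of operators are operator norms. Multiplying $h$ by $e^{t}$ has the same effect as multiplying the representations by $e^{-t/2}$.

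## 3 Sensitivity of $d_{\lambda,h}$ to the bandwidth

The example comes from an interpolation problem for vector-valued functions. A *design* is a finite family $(x_i,y_i)_{i\in\mathcal I}$ in $\mathbb R^k\times\mathbb R^l$, together with $x_0=0$ and a unit vector $y_0\in\mathbb R^l$. Write $s=1/h$, let $\mathcal H_s$ be the reproducing kernel Hilbert space of $K_{1/s}$, and put $\xi_i=K_{1/s}(\cdot,x_i)y_i\in\mathcal H_s^l$. Thus $\xi_i$ represents the functional $\mathbf F\mapsto y_i\cdot\mathbf F(x_i)$. Let $\Gamma_s$ be the Gram matrix of $(\xi_i)_{i\in\mathcal I}$, and define
$$V_s(\nu)=\min_{\beta\in\mathbb R^{\mathcal I}}\Big\|\xi_0-\sum_{i\in\mathcal I}\beta_i\xi_i\Big\|^2+\nu|\beta|^2,\qquad \nu\ge0. \tag{1}$$
This is a Gaussian process posterior variance with noise variance $\nu$.

**Lemma 1.** There is an absolute constant $C_0$ with the following property. For every $Q\ge2$ and every sufficiently large integer $n$, there are a design and a number $0<\delta\le C\log Q\,(\log n/n)^2$ such that:

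1. $|\mathcal I|\le e^{C_0n}$, and every $i\in\mathcal I$ has $|y_i|\le e^{C_0n}$ and $|x_i|\ge1/n$;
2. $\Gamma_s\succeq e^{-C_0n}I$ for all $s\ge1-\delta$;
3. $V_1(0)\ge1/n$ and $V_{1-\delta}(0)\le V_1(0)/Q^2$.

The proof, in Section A.1, uses a tree with orthogonal edges of squared length $n/4$. Each vertex carries a Gaussian bump whose amplitude is tied to the tail of its parent's bump. Lowering $s$ by $\delta$ multiplies the amplitudes by $e^{\delta n/8}$ at each of about $n/\log^2n$ levels. The interpolant cannot cheaply offset this growth by reshaping the bumps. Low-order changes are expensive because they must be made in the direction of every child, and high-order changes are penalized by an auxiliary function on each edge.

Two slightly rescaled copies of this design give our main example.

**Theorem 1.** Let $0<\epsilon\le1/2$, let $\lambda$ be sufficiently small in terms of $\epsilon$, and put
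$$\Delta=C\log(1/\epsilon)\,\frac{\log^2L}{L^2}.$$
For every $h_0>0$ there are a distribution $P$ with at most $1/\lambda$ atoms and representations $\phi,\psi$ such that:

1. $D_{\lambda,h_0}(\phi,\psi)\ge d_{\lambda,h_0}(\phi,\psi)\ge1-\epsilon$;
2. $d_{\lambda,h}(\phi,\psi)\le D_{\lambda,h}(\phi,\psi)\le\epsilon$ for every $h>0$ with $|\log(h/h_0)|\ge\Delta$;
3. $d_{\lambda,h_0}(\phi,e^{-t/2}\phi)\ge1-\epsilon$ for every $t\ge\Delta$.

The proof is in Section A.2. The task that separates the representations takes the values $\pm\sqrt2$ on a set of probability $1/2$ and vanishes elsewhere, so the disagreement is not confined to rare inputs. The weights of $P$ are rational, so the same behavior occurs for the plug-in estimator on a finite data set.

## 4 Approximate invariance of $d_{\lambda,h}$

We now show that the window in Theorem 1 is almost as narrow as possible. For a symmetric matrix $B$, let $T^B$ be the integral operator with kernel
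$$(\phi(x)-\phi(x'))^\top B(\phi(x)-\phi(x'))\,K_1(\phi(x),\phi(x')).$$
These operators are the derivatives of $T=T_{\phi,1}$ under linear deformations of $\phi$. They need not be small relative to $T+\lambda I$. They become so after subtracting a term that only reweights the inputs.

**Lemma 2.** Let $J\ge2$ be an integer, let $P$ be supported on at most $e^J$ points, and let $\|B\|\le1$. There is a real function $b$ with $|b|\le CJ^2$ such that, with $b$ acting by multiplication,
$$\pm(T^B-bT-Tb)\preceq CJ^2\,(T+e^{-J}I).$$

Section A.3 contains the proof. The term $bT+Tb$ has little effect on $T(T+\lambda I)^{-1}$, and sampling removes the restriction on the support. This gives the next theorem, proved in Section A.4.

**Theorem 2.** Let $P$, $\phi$, $h>0$ and $0<\lambda\le1$ be arbitrary. Let $A$ be an injective linear map and $\theta=\|\log A^\top A\|$. Then
$$d_{\lambda,h}(\phi,A\phi)\le CL^2\theta.$$
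If $L^2\theta\le1$, then also $D_{\lambda,h}(\phi,A\phi)\le CL^2\theta\,(1+\|S_{\phi,h}\|_{\rm HS})$. When $A$ is a multiple of the identity, both bounds also hold for the Laplace kernel $\exp(-\|u-v\|_1/(2h))$.

By the triangle inequality, any two representations therefore satisfy
$$|d_{\lambda,h}(\phi,\psi)-d_{\lambda,h'}(\phi,\psi)|\le CL^2|\log(h/h')|. \tag{2}$$
The two theorems combine as follows.

**Corollary 1.** For all sufficiently small $\lambda$ and all $t,h>0$,
$$c\min\Big\{1,\frac{tL^2}{\log^2L}\Big\}\le\sup_{P,\phi}d_{\lambda,h}(\phi,e^{-t/2}\phi)\le C\min\{1,tL^2\}.$$
Moreover, consider grids $\mathcal G\subset[1,2]$ such that, for all $P,\phi,\psi$,
$$\max_{h\in\mathcal G}d_{\lambda,h}(\phi,\psi)\ge\max_{1\le h\le2}d_{\lambda,h}(\phi,\psi)-\tfrac14.$$
The smallest such grid has between $cL^2/\log^2L$ and $CL^2$ points.

**Corollary 2.** Let $\sigma_j(h)$ be the $j$th largest eigenvalue of $T_{\phi,h}$. Wherever it is positive and differentiable,
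$$|h\sigma_j'(h)|\le C\sigma_j(h)\log^2\big(e/\sigma_j(h)\big).$$
No exponent smaller than $2$ is valid with an absolute constant.

Both corollaries are proved in Section A.5.

### 4.1 Relation to other stability bounds

The closest earlier comparison of bandwidths that we know is due to Steinwart, Hush and Scovel (2006). On $\mathbb R^k$, they bound the norm of the inclusion between the Gaussian spaces of bandwidths $h>h'$ by $(h/h')^{k/4}$. Hamm and Steinwart (2021) show that logarithmically many candidate bandwidths suffice for adaptive learning rates, under smoothness assumptions and with dimension-dependent constants. Alvarez (2026) studies the large-bandwidth limit of the Gaussian feature space.

The usual way to compare two kernel ridge regressions is to compare the operators $T+\lambda I$ in the semidefinite order, often through Fourier features (Avron et al., 2017). For reference, we record what that method gives here. The proof is in Section A.6.

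**Proposition 1.** If $\phi$ takes values in $\mathbb R^k$, then $d_{\lambda,h}(\phi,A\phi)\le C(L+\sqrt{kL})\|\log A^\top A\|$.

Theorem 1 is thus a high-dimensional phenomenon. For fixed $\epsilon$ it requires dimension at least of order $L^3/\log^4L$.

Without a bound on $k$, semidefinite comparison gives the constant $C\lambda^{-1/2}$. This follows from the inequality $|q'|^2\le2q\sup|q''|$ for nonnegative functions (Glaeser, 1963), applied to the quadratic forms of $T$. The method cannot do better. Put mass $1/2$ at the origin and mass $1/(2M)$ at each of $\sqrt2e_1,\dots,\sqrt2e_M$. If $f=e^{-1}$ at the origin and $f=-1$ elsewhere, then
$$\langle f,T_{\phi,1/s}f\rangle=\tfrac14(e^{-1}-e^{-s})^2+O(1/M).$$
For $M\ge1/\lambda$, the regularized operators cease to be comparable once $|s-1|\gg\sqrt\lambda$. The reweighting in Lemma 2 is what allows $\lambda^{-1/2}$ to be replaced by $L^2$.

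Several of our tools are classical. Lemma 2 uses the Segal–Bargmann transform (Bargmann, 1961), holomorphic hypercontractivity (Janson, 1983), exponential weights in the manner of Davies (1989), and an iteration of Landau–Kolmogorov type. The branching in Lemma 1 was suggested by obstructions to smooth approximation in Hilbert space (Nemirovskii and Semenov, 1973). Extracting a linear kernel from small displacements, as we do in Theorem 1, is the first step of the flat-limit expansion (Barthelmé and Usevich, 2021).

### 4.2 Other transformations and other kernels

Theorem 2 depends on both the linearity of the map and the form of the kernel.

**Proposition 2.** The following hold for all sufficiently small $\lambda$.

1. There are $P,\phi,\psi$ with $d_{\lambda,1}(\phi,\psi)\ge4/5$, although all pairwise distances under $\phi$ and $\psi$ agree within a factor $1+C\lambda$.
2. For the kernel $\frac12(K_1+K_{1/2})$, there are $P$, $\phi$ and $1\le s\le1+C\lambda^{1/3}$ such that the UKP distance between $\phi$ and $\sqrt s\,\phi$ is at least $4/5$.

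The proof is in Section A.7.

## 5 Conclusion and future work

Exact agreement under the Gaussian UKP transfers to all bandwidths. Approximate agreement is guaranteed to transfer over a relative range of $\log^{-2+o(1)}(1/\lambda)$, and in general no further.

A factor $(\log\log(1/\lambda))^2$ remains between our bounds. We have not shown that Theorem 2 is sharp for the Laplace kernel, or that its dependence on $\|S_{\phi,h}\|_{\rm HS}$ is sharp. The example also needs very small $\lambda$, and it would be useful to know how much bandwidth sensitivity trained networks display.

## A Proofs

### A.1 Proof of Lemma 1

We use the following description of $\mathcal H_s$ (Steinwart, Hush and Scovel, 2006). For any base point $x$, and with multi-indices $\alpha$, its elements and their norms are given by
$$F(x+z)=e^{-s|z|^2/2}\sum_\alpha c_\alpha z^\alpha,\qquad\|F\|^2=\sum_\alpha\alpha!\,s^{-|\alpha|}c_\alpha^2<\infty. \tag{3}$$
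Set
$$j_0=\lceil\log_2(4n^2)\rceil,\quad a=4n^{j_0+4},\quad m=\Big\lfloor\frac n{\log a}\Big\rfloor,\quad\delta=\frac{8\log(24Q^2)}{mn}.$$
Then $m\asymp n/\log^2n$, so $\delta$ has the stated size and $\delta n\to0$. Also set $\rho=\sqrt n/2$, $N=22n$, and $r_i=i\sqrt n/N$ for $1\le i\le N$.

**Step 1: an estimate on one edge.** Suppose the real power series $p(z)=\sum p_jz^j$ and $q(z)=\sum q_jz^j$ satisfy
$$\Lambda^2:=p_0^2+a\sum_{j\ge1}j!\,p_j^2+\sum_{j\ge0}j!\,q_j^2<\infty,\qquad\sqrt{n!}\,q(r_i)=r_i^np(r_i)\quad(1\le i\le N).$$
We claim that
$$|p(\rho)-p_0|\le\Lambda/n^2. \tag{4}$$

By homogeneity, take $\Lambda=1$. Cauchy–Schwarz gives $|p(z)|,|q(z)|\le e^{|z|^2/2}$. The entire function $\Psi(z)=z^np(z)-\sqrt{n!}\,q(z)$ is therefore at most $(6e^{25/2})^nn^{n/2}$ in modulus on $|z|=5\sqrt n$.

Each $|z-r_i|$ is at least $4\sqrt n$ on that circle and at most $2\sqrt n$ on $|z|=\sqrt n$. The maximum principle for $\Psi(z)/\prod_i(z-r_i)$ gives
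$$\max_{|z|=\sqrt n}|\Psi(z)|\le2^{-22n}(6e^{25/2})^nn^{n/2}\le n^{n/2}.$$
By Cauchy's estimate, $|p_j-\sqrt{n!}\,q_{n+j}|\le n^{-j/2}$. Since $\sqrt{n!}\,|q_{n+j}|\le\sqrt{n!/(n+j)!}\le n^{-j/2}$, we obtain $|p_j|\le2n^{-j/2}$. We also have $|p_j|\le a^{-1/2}$ for $j\ge1$. Hence
$$|p(\rho)-p_0|\le a^{-1/2}\sum_{j=1}^{j_0}\rho^j+2\sum_{j>j_0}2^{-j}\le a^{-1/2}n^{j_0/2}+2^{1-j_0}\le n^{-2}.$$

**Step 2: the design.** Take the complete $a$-ary tree of depth $m$ with root $o$, and write $|u|$ for the depth of a vertex $u$. There are at most $2e^n$ vertices. Assign orthonormal vectors $e_v$ to the vertices $v\ne o$. Put $x_o=0$, and put $x_v=x_u+\rho e_v$ when $v$ is a child of $u$.

A vector-valued function $\mathbf F$ has a component $F_u$ for each vertex $u$ and a component $G_v$ for each $v\ne o$. For each child $v$ of $u$, the design contains the $N+1$ functionals
$$F_v(x_v)-a^{-1/2}e^{\rho^2/2}F_u(x_v), \tag{5}$$
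$$G_v(x_u+r_ie_v)-a^{-1/2}\frac{r_i^n}{\sqrt{n!}}F_u(x_u+r_ie_v),\qquad1\le i\le N. \tag{6}$$
Each has the form $y\cdot\mathbf F(x)$. The functional with index $0$ is $F_o(0)$. Assertion 1 follows from $r_i^n/\sqrt{n!}\le e^{n/2}$ and $r_1\ge1/n$.

Call $\mathbf F\in\mathcal H_s^l$ *feasible* if (5) and (6) vanish and $F_o(0)=1$. By orthogonal projection, $1/V_s(0)$ is the infimum of $\|\mathbf F\|^2$ over feasible $\mathbf F$.

**Step 3: the value at $s=1$.** The functions
$$F_u(x_u+z)=a^{-|u|/2}e^{-|z|^2/2},\qquad G_v(x_u+z)=a^{-|v|/2}\frac{(z\cdot e_v)^n}{\sqrt{n!}}e^{-|z|^2/2},$$
where $u$ is the parent of $v$ in the second formula, are feasible. By (3), their squared norms sum to $2m+1$. Thus $V_1(0)\ge1/(3m)\ge1/n$.

**Step 4: the value at $s=1-\delta$.** Let $\mathbf F$ be feasible and put $f_u=F_u(x_u)$. For a child $v$ of $u$, write
$$F_u(x_u+re_v)=e^{-sr^2/2}p_v(r),\qquad G_v(x_u+re_v)=a^{-1/2}e^{-sr^2/2}q_v(r).$$
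By (6), Step 1 applies to $(p_v,q_v)$, and $p_v(0)=f_u$. Let $\Lambda_v$ be the corresponding value of $\Lambda$. Different children involve different nonconstant monomials in the expansion of $F_u$ about $x_u$. Since $s\le1$, formula (3) gives
$$\frac1a\sum_{v\text{ child of }u}\Lambda_v^2\le\|F_u\|^2+\sum_{v\text{ child of }u}\|G_v\|^2. \tag{7}$$

By (5), $f_v=a^{-1/2}e^{\delta n/8}p_v(\rho)$. Let $\alpha_t^2=\sum_{|u|=t}f_u^2$ with $\alpha_t\ge0$, so that $\alpha_0=1$. The triangle inequality, (4) and (7) yield
$$\alpha_{t+1}\ge e^{\delta n/8}\big(\alpha_t-\|\mathbf F\|/n^2\big).$$
If $\|\mathbf F\|\le n/2$, induction gives $\alpha_t\ge e^{t\delta n/8}(1-t/(2n))\ge e^{t\delta n/8}/2$ for $t\le m$. Then
$$\|\mathbf F\|^2\ge\sum_{m/2\le t\le m}\alpha_t^2\ge\frac m8e^{m\delta n/8}=3mQ^2.$$
If $\|\mathbf F\|>n/2$, the same bound holds for large $n$. Together with Step 3, this proves assertion 3.

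**Step 5: conditioning.** Keep $s=1-\delta\ge1/2$, and let $\beta\in\mathbb R^{\mathcal I}$ be a unit vector. We construct $\mathbf F$ with $\langle\mathbf F,\xi_i\rangle=\beta_i$ for all $i\in\mathcal I$ and $\|\mathbf F\|\le e^{Cn}$.

Take $F_u=f_uK_{1/s}(\cdot,x_u)$ with $f_o=0$. The prescribed values of (5) determine the $f_v$ recursively. For large $n$ we have $a^{-1/2}e^{\delta n/8}\le1/2$, so $|f_v|\le2$.

Next take $G_v(x_u+z)=e^{-s|z|^2/2}R_v(z\cdot e_v/\sqrt n)$, where $R_v$ is a polynomial of degree less than $N$. The prescribed values of (6) specify the numbers $R_v(i/N)$, each of modulus at most $3e^n$. The absolute values of the coefficients of the $i$th Lagrange polynomial for these nodes sum to at most
$$\frac{(2N)^{N-1}}{(i-1)!\,(N-i)!}\le(4e)^N.$$
In (3), the square of the $j$th coefficient of $R_v$ has weight $j!/(sn)^j\le44^N$. Summing over the vertices gives $\|\mathbf F\|\le e^{Cn}$. Consequently
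$$1=\Big\langle\mathbf F,\sum_i\beta_i\xi_i\Big\rangle\le e^{Cn}(\beta^\top\Gamma_{1-\delta}\beta)^{1/2}.$$
For $s>1-\delta$, the matrix $\Gamma_s$ is the entrywise product of $\Gamma_{1-\delta}$ and a positive semidefinite matrix with unit diagonal. The Schur product theorem now gives assertion 2. ∎

### A.2 Proof of Theorem 1

By scaling, assume $h_0=1$. Apply Lemma 1 with $Q=(24/\epsilon)^2$ and $n=\lfloor c_1L\rfloor$, where $c_1$ is a small absolute constant. The constant in $\Delta$ is chosen so that $-\log(1-\delta)\le\Delta$. Put
$$\mu=e^{-(C_0+1)n},\qquad w=Q\mu/V_1(0).$$

**Step 1: properties of $V_s$.** In (1), substitute $\tilde\beta_0=1$ and $\tilde\beta_i=-\beta_ie^{-s|x_i|^2/2}$. The objective becomes
$$\sum_{j\ge0}\frac{s^j}{j!}\Big|\sum_{i\in\{0\}\cup\mathcal I}\tilde\beta_i\,x_i^{\otimes j}\otimes y_i\Big|^2+\nu\sum_{i\in\mathcal I}\tilde\beta_i^2e^{s|x_i|^2}.$$
Hence $V_s(\nu)$ is nondecreasing in $s$. It is also nondecreasing in $\nu$, while $V_s(\nu)/\nu$ is nonincreasing in $\nu$.

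The minimizer in (1) is $\beta=(\Gamma_s+\nu I)^{-1}(\langle\xi_i,\xi_0\rangle)_i$, and $\beta^\top(\Gamma_s+\nu I)\beta=1-V_s(\nu)$. Thus
$$\nu|\beta|^2\le V_s(\nu)\ \text{ for all }s,\qquad|\beta|^2\le e^{C_0n}\ \text{ for }s\ge1-\delta. \tag{8}$$
Using the minimizer for $\nu=0$ as a competitor gives, for large $n$,
$$V_{1-\delta}(\mu)\le V_{1-\delta}(0)+e^{-n}\le2V_1(0)/Q^2. \tag{9}$$

**Step 2: the representations.** Form pairs $(\bar x_i,\bar y_i)\in\mathbb R^k\times\mathbb R^{2l}$, indexed by $0$ and by two copies of $\mathcal I$.

- The first copy consists of the pairs $(x_i,(y_i,0))$.
- The second copy consists of the pairs $(\sqrt{1-\delta}\,x_i,(0,y_i))$.
- For index $0$, put $\bar x_0=0$. Put $\bar y_0=\sqrt w(y_0,0)$ when defining $\phi$, and $\bar y_0=\sqrt w(0,y_0)$ when defining $\psi$.

Let $\pi_0=1/2$, and let $\pi_i=1/(4|\mathcal I|)$ for the other indices. The inputs are the pairs $(i,\tau)$ with $\tau=\pm1$, and $P(i,\tau)=\pi_i/2$. Each representation is given by
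$$(i,\tau)\longmapsto(\bar x_i,\tau z_i),\qquad z_i=\sqrt{\lambda/(\mu\pi_i)}\;\bar y_i.$$
If $c_1$ is small, there are at most $1/\lambda$ inputs and $|z_i|^2\le\lambda^{7/8}$.

**Step 3: the smoothers.** Let $s=1/h\le\lambda^{-1/4}$. The kernel between $(i,\tau)$ and $(j,\tau')$ equals
$$K_h(\bar x_i,\bar x_j)\,e^{-s(|z_i|^2+|z_j|^2)/2}+\tau\tau'\,s\,K_h(\bar x_i,\bar x_j)\,z_i\cdot z_j+O(\lambda^{5/4}).$$
The two main terms are positive semidefinite kernels. By the resolvent identity, dropping the remainder changes the smoother by $O(\lambda^{1/4})$ in Hilbert–Schmidt norm. We drop it for the rest of this step.

The first term acts on functions that are even in $\tau$, and it is the same for $\phi$ and $\psi$. The second acts on odd functions. In the orthonormal basis $\eta_i(j,\tau)=\tau\mathbf 1\{j=i\}/\sqrt{\pi_i}$, it has matrix $(\lambda/\nu)\bar\Gamma$, where
$$\nu=\mu/s,\qquad\bar\Gamma_{ij}=K_h(\bar x_i,\bar x_j)\,\bar y_i\cdot\bar y_j.$$
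On odd functions, block inversion at index $0$ therefore gives
$$I-S=\nu(\bar\Gamma+\nu I)^{-1}=\Big[0\oplus\nu(\Gamma_s+\nu I)^{-1}\oplus\nu(\Gamma_{(1-\delta)s}+\nu I)^{-1}\Big]+\Pi, \tag{10}$$
where
$$\Pi=\frac{(e_0-\sqrt w\beta)(e_0-\sqrt w\beta)^\top}{1+\kappa},\qquad\kappa=\frac{wV_{s'}(\nu)}\nu.$$
Here $s'=s$ for $\phi$ and $s'=(1-\delta)s$ for $\psi$. The vector $\beta$ is the minimizer for $V_{s'}(\nu)$, placed in the corresponding copy of $\mathcal I$. Only $\Pi$ depends on the representation. There are two relevant cases.

- **(a)** If $s'\ge1$, then $\nu\le\mu$, so $\kappa\ge Q$. By (8), $w|\beta|^2\le Qne^{-n}\le1$. Hence $\|\Pi\|_{\rm HS}\le2/Q$.
- **(b)** If $s'\le1-\delta$, then $\nu\ge\mu$, so monotonicity and (9) give $\kappa\le2/Q$. By (8), $w|\beta|^2\le\kappa$. Hence $\|\Pi-e_0e_0^\top\|_{\rm HS}\le2\kappa+2\sqrt\kappa\le6/\sqrt Q$.

**Step 4: conclusion.** At $s=1$, case (a) holds for $\phi$ and case (b) holds for $\psi$. Testing on $\eta_0$ proves assertion 1. The same test compares $\phi$ at $s=1$ with $\phi$ at $s=e^{-t}\le1-\delta$, which proves assertion 3.

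If $s\le1-\delta$, both representations are in case (b). If $(1-\delta)^{-1}\le s\le\lambda^{-1/4}$, both are in case (a). In either range,
$$D_{\lambda,h}(\phi,\psi)\le12/\sqrt Q+O(\lambda^{1/4})\le\epsilon.$$

Finally, let $s>\lambda^{-1/4}$. The two exact kernels differ only when exactly one index is $0$. There both are at most $\exp(-s(1-\delta)/(2n^2))\le\lambda^2$. The resolvent identity gives $D_{\lambda,h}(\phi,\psi)\le\lambda$, which completes assertion 2. ∎

### A.3 Proof of Lemma 2

By splitting $B$ into its positive and negative parts, assume $0\preceq B\preceq I$. Write $|x|_B^2=x\cdot Bx$. We identify the inputs with their images, which form a set $\mathcal X\subset\mathbb R^k$ of at most $e^J$ points. This loses nothing: $b$ will be a function of $\phi$, and conditioning a test function on $\phi$ preserves the quadratic forms of $T$ and $T^B-bT-Tb$ without increasing its norm.

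Fix a real $f$ with $\|f\|_{L^2(P)}\le1$, and let $q=\langle f,Tf\rangle\le1$. Since $q^{1-1/J}\le e(q+e^{-J})$, it suffices to find $b$, independent of $f$, such that
$$|\langle f,(T^B-bT-Tb)f\rangle|\le CJ^2q^{1-1/J}. \tag{11}$$

**Step 1: holomorphic features.** Let $\gamma$ be the measure on $\mathbb C^k$ with density $\pi^{-k}e^{-|z|^2}$, and let $\zeta\sim\gamma$. Dot products are bilinear, and $\partial$ is the holomorphic gradient. Define
$$\Phi_x(z)=e^{x\cdot z-|x|^2/2},\qquad F=\int f(x)\Phi_x\,dP(x).$$
For entire $G\in L^2(\gamma)$, the reproducing formula reads $\int G\overline{\Phi_x}\,d\gamma=e^{-|x|^2/2}G(x)$. In particular, $\int\Phi_x\overline{\Phi_y}\,d\gamma=K_1(x,y)$ and $\int|F|^2d\gamma=q$.

The measure $|\Phi_x|^2\gamma$ is the law of $x+\zeta$, and $|F|^2\le\int|\Phi_x|^2dP(x)$. Hölder's inequality therefore gives, for any function $\Theta$,
$$\int|\Theta|\,|F|^2d\gamma\le q^{1-1/J}\max_{x\in\mathcal X}\|\Theta(x+\zeta)\|_J. \tag{12}$$
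Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Step 2: a partition of unity.** For $c\in\mathcal X$, let $\mathcal V_c\subset\mathbb R^k$ be its Voronoi cell, and set
$$\chi_c(z)=\frac{e^{-\operatorname{dist}(\operatorname{Re}z,\mathcal V_c)}}{\sum_{c'\in\mathcal X}e^{-\operatorname{dist}(\operatorname{Re}z,\mathcal V_{c'})}}.$$
The denominator is at least $1$. The function $\log\chi_c$ is $2$-Lipschitz in $\operatorname{Re}z$, so $|\partial\chi_c|\le\chi_c$ almost everywhere.

Fix $x\in\mathcal X$. For $c\ne x$ let $n_c=(c-x)/|c-x|$, and put
$$Z=\max_{c\ne x}\max\{|n_c\cdot\zeta|,|Bn_c\cdot\zeta|\},$$
with $Z=0$ if $\mathcal X=\{x\}$. Then $\mathbb EZ^{4J}\le2e^J(2J)!$, so $\|Z\|_{4J}\le C\sqrt J$. The cell $\mathcal V_c$ lies in the half-space $\{u:n_c\cdot(u-x)\ge|c-x|/2\}$. Hence $\chi_c(x+\zeta)\le e^{Z-|c-x|/2}$.

Given $\zeta$, draw $c$ with probabilities $\chi_c(x+\zeta)$, and let $r=|c-x|$. Splitting according to whether $r\le4Z$ gives
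$$\mathbb Er^{4J}\le\mathbb E(4Z)^{4J}+e^J\sup_{t\ge0}t^{4J}e^{-t/4}\le(CJ)^{4J}.$$
Consequently, uniformly in $x$,
$$\|r^2+rZ+J\|_{2J}\le CJ^2. \tag{13}$$

**Step 3: a localized gradient bound.** For entire scalar functions $G$ and entire vector functions $W$, define
$$\nabla_cG=\partial G-cG,\qquad\nabla_c^*W=(z-c)\cdot W.$$
For families indexed by $c$, use the inner product $\langle G,G'\rangle_\chi=\sum_c\int\chi_cG_c\cdot\overline{G'_c}\,d\gamma$. All functions in this step are exponential polynomials, and integration by parts gives
$$\int\chi_c\,\partial G\cdot\overline W\,d\gamma=\int G\,(\chi_c\bar z-\partial\chi_c)\cdot\overline W\,d\gamma. \tag{14}$$
It follows that $|\langle\nabla G,W\rangle_\chi-\langle G,\nabla^*W\rangle_\chi|\le\|G\|_\chi\|W\|_\chi$.

Start from the constant family $F$ and apply $\nabla$ and $\nabla^*$ alternately. Let $u_0,u_1,\dots$ be the successive norms, so that $u_0^2=q$ and $u_1=\|\nabla F\|_\chi$. Then
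$$u_j^2\le u_{j-1}(u_{j+1}+u_j),\qquad j\ge1.$$
If $q=0$, all $u_j$ vanish. If $u_1>2Ju_0>0$, induction gives $u_j/u_{j-1}\ge u_1/u_0-(j-1)>0$ for $j\le2J$, and so $u_{2J}\ge u_0(u_1/u_0-2J)^{2J}$. In every case,
$$u_1\le2Ju_0+u_0^{1-1/(2J)}u_{2J}^{1/(2J)}. \tag{15}$$

To bound $u_{2J}$, put $v=(x-c)\cdot(z-c)$. The function $\Phi_x$ is a constant multiple of $\Phi_ce^v$, and $\nabla_c^*\nabla_c$ sends $\Phi_c\,g(v)$ to $\Phi_c\,vg'(v)$. Therefore
$$(\nabla_c^*\nabla_c)^J\Phi_x=\Phi_x\sum_{i=0}^J{J\brace i}v^i.$$
The Stirling numbers satisfy ${J\brace i}\le\binom JiJ^{J-i}$, so the sum has modulus at most $(|v|+J)^J$. At $z=x+\zeta$ we have $|v|\le|c-x|^2+|c-x|Z$. By Cauchy–Schwarz in $P$ and (13),
$$u_{2J}^2\le\max_x\mathbb E(r^2+rZ+J)^{2J}\le(CJ^2)^{2J}.$$
Substituting into (15) and using $q\le1$ gives
$$\|\nabla F\|_\chi^2\le CJ^2q^{1-1/J}. \tag{16}$$

**Step 4: the function $b$.** We use two published facts, both valid in every dimension. Let $\omega\sim N(0,I_k)$.

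- If $g(\omega)\in L^2$, then $\mathcal Bg(z)=\mathbb E[g(\omega)e^{z\cdot\omega-z\cdot z/2}]$ is entire and $\|\mathcal Bg(\zeta)\|_2=\|g(\omega)\|_2$ (Bargmann, 1961).
- Every entire $G\in L^2(\gamma)$ satisfies $\|G(\zeta/\sqrt J)\|_{2J}\le\|G(\zeta)\|_2$ (Janson, 1983).

Let $\ell_c(z)=2z\cdot Bc-|c|_B^2$. On $\mathbb R^k$, convolve $\max_c\ell_c$ with $N(0,JI_k)$, and let $\varphi$ be the entire extension of the result. Define
$$b(x)=|x|_B^2-\varphi(x).$$
The convolution fixes affine functions. Thus, for $x\in\mathcal X$, we have $(\varphi-\ell_x)(x+z)=\mathcal Bg_x(z/\sqrt J)$, where
$$g_x(\omega)=\max_c\big\{2\sqrt J\,\omega\cdot B(c-x)-|c-x|_B^2\big\}.$$
Let $\vartheta_c=B(c-x)/|c-x|_B$, taken to be zero if the denominator vanishes. These vectors have norm at most $1$, and
$$0\le g_x(\omega)\le J\max_c(\omega\cdot\vartheta_c)^2.$$
As there are at most $e^J$ centers, $\|g_x(\omega)\|_2\le CJ^2$. We conclude that
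$$|b(x)|=\mathbb Eg_x(\omega)\le CJ^2,\qquad\|(\varphi-\ell_x)(x+\zeta)\|_{2J}\le CJ^2. \tag{17}$$

**Step 5: conclusion.** For every center $c$,
$$|x-y|_B^2-b(x)-b(y)=(\varphi-\ell_c)(x)+(\varphi-\ell_c)(y)-2(x-c)\cdot B(y-c).$$
Multiply by $\chi_cf(x)f(y)\Phi_x\overline{\Phi_y}$, sum over $c$, and integrate against $P\otimes P\otimes\gamma$. Since $\nabla_c\Phi_x=(x-c)\Phi_x$, we get
$$\langle f,(T^B-bT-Tb)f\rangle=2\operatorname{Re}\mathcal A-2\langle B\nabla F,\nabla F\rangle_\chi,$$
where
$$\mathcal A=\int f(x)\int\sum_c\chi_c(z)(\varphi-\ell_c)(x)\,\Phi_x(z)\overline{F(z)}\,d\gamma(z)\,dP(x).$$
The gradient term is controlled by (16).

By (17), $\varphi F\in L^2(\gamma)$. Since $\varphi(x)$ is real, the reproducing formula gives $\varphi(x)\int\Phi_x\bar F\,d\gamma=\int\bar\varphi\,\Phi_x\bar F\,d\gamma$. For the terms with $\ell_c(x)$, use $x\Phi_x=\partial\Phi_x$ and (14). Together these give
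$$\mathcal A=\int\Theta|F|^2d\gamma,\qquad\Theta=\sum_c\chi_c\,\overline{(\varphi-\ell_c)}+2\sum_cBc\cdot\partial\chi_c.$$
Fix $x\in\mathcal X$. Since $\sum_c\partial\chi_c=0$, we may replace $Bc$ by $B(c-x)$ in the last sum. Also $(\ell_c-\ell_x)(x+\zeta)=2\zeta\cdot B(c-x)-|c-x|_B^2$. Hence
$$|\Theta(x+\zeta)|\le|(\varphi-\ell_x)(x+\zeta)|+\mathbb E[\,2rZ+r^2+2r\mid\zeta\,].$$
By (13) and (17), $\|\Theta(x+\zeta)\|_J\le CJ^2$. Now (12) proves (11). ∎

### A.4 Proof of Theorem 2

Assume $h=1$ and $\theta>0$. Let $H=\theta^{-1}\log A^\top A$ and $\phi_t=e^{tH/2}\phi$. Then $\|H\|=1$, and $\phi_\theta$ has the same pairwise distances as $A\phi$. Write $T_t,S_t$ for the operators of $\phi_t$, and put $R_t=(T_t+\lambda I)^{-1}$.

Every $t$-derivative of $|\phi_t(x)-\phi_t(x')|^2$ is bounded in modulus by that squared distance. The first three derivatives of the kernel are therefore bounded by absolute constants, and
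$$\dot S_t=\lambda R_t\dot T_tR_t,\qquad\|\ddot S_t\|_{\rm HS}\le C\lambda^{-2}. \tag{18}$$
Let $\|\cdot\|_\star$ be either the operator norm or the Hilbert–Schmidt norm. We show that
$$\|\dot S_t\|_\star\le CL^2(1+\|S_t\|_\star). \tag{19}$$
The first bound of the theorem then follows by integration, since $\|S_t\|\le1$. The second follows from Grönwall's inequality.

**Small support.** Suppose $P$ is supported on at most $M=\lceil\lambda^{-16}\rceil$ points. Apply Lemma 2 to $\phi_t$ with $B=H$ and $J=\lceil\log(M/\lambda)\rceil+2\le CL$. Omitting the index $t$, we have
$$-2\dot T=bT+Tb+E,\qquad\pm E\preceq CJ^2(T+e^{-J}I).$$
Since $\|\lambda R\|\le1$,
$$\|\lambda R(bT+Tb)R\|_\star=\|\lambda RbS+\lambda SbR\|_\star\le CJ^2\|S\|_\star.$$
Moreover, $\pm\lambda RER\preceq CJ^2(S+I/M)$. For self-adjoint operators, $\pm X\preceq Y$ implies $\|X\|_\star\le\|Y\|_\star$. In the Hilbert–Schmidt case this follows from $\operatorname{Tr}[(Y-X)(Y+X)]\ge0$. As $\|I/M\|_\star\le1$, we obtain (19).

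**General support.** Fix $t$ and let $t'=t+\lambda^2$. Let $\Psi(x)$ be the direct sum of the canonical features of $\phi_t(x)$ and $\phi_{t'}(x)$, so that $\|\Psi(x)\|^2=2$. Let $\Sigma=\mathbb E\,\Psi\otimes\Psi$, with diagonal blocks $\Sigma_1,\Sigma_2$. Define
$$Wf=\mathbb E[f\Psi],\qquad U=(\Sigma_1+\lambda I)^{-1}\oplus\big(-(\Sigma_2+\lambda I)^{-1}\big).$$
Then $S_t-S_{t'}=W^*UW$ and $WW^*=\Sigma$. By polar decomposition,
$$\|S_t-S_{t'}\|_\star=\|\Sigma^{1/2}U\Sigma^{1/2}\|_\star.$$
The same formula gives $\|S_t\|_\star$ when the second block of $U$ is set to zero.

The empirical covariance of $M$ independent samples satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le4/M$. Hence some empirical distribution $\hat P$ has $\|\hat\Sigma-\Sigma\|\le2\lambda^8$. For this distribution,
$$\|\hat U-U\|\le2\lambda^6,\qquad\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\sqrt2\lambda^4.$$
Both square roots have Hilbert–Schmidt norm $\sqrt2$, and $\|U\|,\|\hat U\|\le1/\lambda$. Replacing $P$ by $\hat P$ therefore changes $\|S_t-S_{t'}\|_\star$ and $\|S_t\|_\star$ by at most $C\lambda^3$.

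By (18), for either distribution,
$$\|S_t-S_{t'}\|_\star=\lambda^2\|\dot S_t\|_\star+O(\lambda^2).$$
So the replacement changes $\|\dot S_t\|_\star$ by at most $C$, and (19) for $\hat P$ implies (19) for $P$.

**The Laplace kernel.** The argument also applies when $\phi$ takes values in a separable Hilbert space. Indeed, Lemma 2 is used only for finite sets, and $H$ can be compressed to their span. The map
$$\iota(u)=(\mathbf 1_{(-\infty,u_j]}-\mathbf 1_{(-\infty,0]})_{j\le k}\in L^2(\mathbb R)^k$$
satisfies $\|\iota(u)-\iota(v)\|^2=\|u-v\|_1$. Hence the Laplace kernel on $a\phi$ is the Gaussian kernel on $\sqrt{|a|}\,\iota\circ\phi$, and the last assertion follows. ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* The upper bounds follow from Theorem 2 and (2). For the lower bounds, use Theorem 1 with $\epsilon=1/4$.

Let $m=\lceil\Delta/t\rceil$. By assertion 3 and the triangle inequality, two consecutive members of $\phi,e^{-t/2}\phi,\dots,e^{-mt/2}\phi$ are at distance at least
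$$\frac3{4m}\ge\frac38\min\{1,t/\Delta\}.$$

If a grid has fewer than $c/\Delta$ points, some $h_0\in[1,2]$ is at logarithmic distance at least $\Delta$ from all of them. The example for this $h_0$ has distance at least $3/4$ there and at most $1/4$ on the grid. ∎

*Corollary 2.* At the bandwidth in question, fix $\lambda=\sigma_j(h)$. By Weyl's inequality and Theorem 2, $\sigma_j/(\sigma_j+\lambda)$ is $CL^2$-Lipschitz in the log-bandwidth. Its derivative at that point is $h\sigma_j'(h)/(4\sigma_j(h))$, which gives the bound.

For sharpness, take $\phi$ from Section A.2 with $\epsilon=1/4$. The odd functions form an invariant subspace of the exact operator. By (10), Lemma 1 and cases (a) and (b), the norm of $I-S$ on this subspace is at most $1/3$ at $s=1$ and at least $2/3$ at $s=1-\delta$. The least eigenvalue of $T$ on the subspace thus passes from at least $2\lambda$ to at most $\lambda/2$.

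The eigenvalues of an analytic family of symmetric matrices are piecewise analytic. So at some intermediate bandwidth, some $\sigma_j\in[\lambda/2,2\lambda]$ satisfies
$$|h\sigma_j'|/\sigma_j\ge c/\delta\ge cL^2/\log^2L.$$
Letting $\lambda\to0$ excludes every exponent below $2$. ∎

### A.6 Proof of Proposition 1

Use the notation of Section A.4. For a unit vector $f\in L^2(P)$, let $\hat f(\omega)=\mathbb E[f(X)e^{i\omega\cdot\phi_t(X)}]$, so that $|\hat f|\le1$. Then $\langle f,T_{t+u}f\rangle$ is the integral of $|\hat f|^2$ against $N(0,e^{uH})$. Differentiating the density at $u=0$ gives
$$\langle f,\dot T_tf\rangle=\tfrac12\mathbb E\big[(\omega^\top H\omega-\operatorname{Tr}H)|\hat f(\omega)|^2\big],\qquad\omega\sim N(0,I_k).$$
Take $J=\lceil L\rceil+1$. Bernstein's inequality gives $\|\omega^\top H\omega-\operatorname{Tr}H\|_J\le C(J+\sqrt{kJ})$. By Hölder's inequality,
$$|\langle f,\dot T_tf\rangle|\le C(J+\sqrt{kJ})\langle f,T_tf\rangle^{1-1/J}.$$
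Hence $\pm\dot T_t\preceq C(L+\sqrt{kL})(T_t+\lambda I)$. Substitute into (18) and integrate in $t$. ∎

### A.7 Proof of Proposition 2

*Assertion 1.* Let $P$ be uniform on $\{1,\dots,M\}$, where $M\ge9/\lambda$ is even. Put $\phi(j)=e_j$ and $\psi(j)=(e_j,(-1)^j\varepsilon)$, with $\varepsilon^2=30\lambda$. Pairwise distances agree within a factor $1+\varepsilon^2$.

The function $(-1)^j$ is an eigenfunction of both integral operators. Its eigenvalue is $(1-e^{-1})/M\le\lambda/9$ for $\phi$, and at least $(1-e^{-2\varepsilon^2})/(2e)\ge9\lambda$ for $\psi$. The distance is therefore at least $9/10-1/10$.

*Assertion 2.* Let $P$ be uniform on the triples $(i,j,\tau)$ with $1\le i\le4$, $1\le j\le M$ and $\tau=\pm1$. With orthonormal vectors $e_{ij}$, put
$$y_i=(1,e^{-i}),\qquad\phi(i,j,\tau)=(r_ie_{ij},\tau\varepsilon y_i),\qquad r_i^2+\varepsilon^2|y_i|^2=2i.$$
For $(i,j)\ne(i',j')$, the kernel of $\sqrt s\,\phi$ is
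$$\frac12\sum_{p=1}^2e^{-ps(i+i')}\exp(ps\tau\tau'\varepsilon^2y_i\cdot y_{i'}).$$
By symmetry, the functions $\tau f(i)$ form an invariant subspace. For $1\le s\le2$, the operator acts on it by the matrix
$$\frac{s\varepsilon^2}8W_sW_s^\top+O(\varepsilon^6+1/M),$$
where the $i$th row of $W_s$ is
$$\big(e^{-si},\ e^{-(s+1)i},\ \sqrt2e^{-2si},\ \sqrt2e^{-(2s+1)i}\big).$$

Up to nonvanishing factors, $\det W_s$ is the Vandermonde determinant of $e^{-s},e^{-s-1},e^{-2s},e^{-2s-1}$. It has a simple zero at $s=1$. Thus $W_1$ is singular, and the least singular value of $W_s$ is at least $c(s-1)$ for $s$ near $1$.

Take $\varepsilon^6=c_2\lambda$ and $M\ge1/(c_2\lambda)$, with $c_2$ small enough that the remainder has norm at most $\lambda/9$. The least eigenvalue on the subspace is then at most $\lambda/9$ at $s=1$, and at least $9\lambda$ at $s=1+C\lambda^{1/3}$. Weyl's inequality for the restricted smoothers gives distance at least $4/5$. ∎
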